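# Networks of Polylogarithmic Depth for Long Rollouts of Fisher–KPP Equations, with a Conditional Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that emulates one time step must be composed $N$ times to reach time $N\Delta t$. We ask when this growth in depth can be avoided for $\partial_tu=\kappa\Delta u+cu+f(u)+g$ with nonnegative data and forcing. Let $R$ bound the number of grid points, the number of steps, the data and discrete coefficients, and the inverse accuracy. Suppose that $f(u)/u$ is nonincreasing (the KPP condition) and that $\Delta t$ times the largest linear growth rate is at most $1/2$. We construct a ReLU network of size $R^{O(1)}$ and depth $O(\log^3R)$ that returns the entire implicit Euler trajectory, although this trajectory may be exponentially sensitive to the data. Conversely, let $f$ be any continuous, one-sided Lipschitz reaction with $f(0)=0$ and $f(u)/u\to-\infty$ that violates the KPP condition. For suitable $\kappa,c,g$, the scheme then evaluates arbitrary monotone circuits on grids of dimension at least two. Polynomial size and polylogarithmic depth, with at most exponential weights, are therefore impossible unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Under additional Lipschitz and boundedness assumptions, we extend the depth bound to the KPP equation itself on a torus and prove a generalization bound that is polylogarithmic in the mesh size and the horizon.

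## 1. Introduction

Reaction–diffusion equations model invading populations, flames and phase boundaries. Their solutions are normally computed by time stepping. Implicit schemes remove the step restriction caused by diffusion, but each step must still wait for the previous one. A fast reaction or a long horizon therefore leads to a long sequential computation.

Operator learning aims to shorten this computation. We consider

$$
\partial_tu=\kappa\Delta u+c(x,t)\,u+f(u)+g(x,t),\qquad u(\cdot,0)=u^0\ge0,\quad g\ge0. \tag{1.1}
$$

Chen, Krishnan and Yang [4] observed that a time step for such an equation has a *low-complexity structure*: it alternates linear maps with nonlinearities of one or two variables. They derived generalization bounds for a single step, with the Fisher–KPP and Allen–Cahn equations as motivating examples. To reach time $N\Delta t$ they compose $N$ copies of the network. The depth is then proportional to $N$, and the error bound contains powers of the one-step Lipschitz constant. This leaves open whether a network of polynomial size can avoid the sequential cost of the solver.

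Later constructions emulate spectral schemes [3] or Picard iterations [15, 16]. The closest depth bound is Schaeffer's [15]. It gives depth $O(\log^2(1/\varepsilon))$ at accuracy $\varepsilon$ on a window where the Picard map contracts. Longer intervals are covered window by window, and the number of windows grows with the product of the horizon and the reaction rate.

The same question arises in parallel-in-time integration [6]. One can apply Newton's method to the whole trajectory and solve each linearized recursion by a parallel scan [2, 12]. Recent analyses relate the efficiency of this approach to the stability of the dynamics [8, 17]. Fisher's equation is unstable, since a perturbation of $u=0$ grows exponentially. The inverse of the space–time Jacobian can thus be exponentially large, and even an iteration count logarithmic in its norm is linear in the horizon.

**Main Contributions:** We show that this instability does not prevent small depth, and we identify a condition on $f$ that decides the matter. Throughout, $R$ bounds the problem parameters and the inverse accuracy.

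1. *Depth reduction.* Consider a low-complexity operator with nonnegative weights and scalar activations $\varphi$ such that $\varphi(y)$ is nondecreasing and $\varphi(y)/y$ is nonincreasing. Its depth can be reduced from $R$ to $O(\log^3R)$ at polynomial cost in size (Theorem 3.6 and Corollary 3.7).
2. *KPP reactions.* If $f(u)/u$ is nonincreasing, the same bounds hold for the whole implicit Euler trajectory. This is true for nonnegative data and any monotone spatial discretization, under the step restriction (2.2) (Theorem 4.1).
3. *A converse.* Assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$ and allow weights up to $\exp(R^{O(1)})$. Among one-sided Lipschitz reactions with $f(u)/u\to-\infty$, the KPP condition is necessary for polynomial size and polylogarithmic depth, uniformly over the linear part and the forcing (Theorem 5.3).
4. *Learning and discretization.* Under additional Lipschitz and boundedness assumptions, we prove a generalization bound (Theorem 4.2) and a depth bound for the exact solution operator on a torus (Theorem 6.1). Neither has an exponential factor in time.

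The two examples of [4] thus lie on opposite sides of the classification. We know of no earlier bound of polylogarithmic depth and polynomial size that is uniform in the reaction rate and the horizon for Fisher's equation. Our results concern depth only: the networks use more operations in total than sequential time stepping.

Several ingredients are known. Nonexpansiveness in logarithmic variables belongs to nonlinear Perron–Frobenius theory [11]. Subadditivity of KPP flows is classical, and Zlatoš [19] showed that their large-scale behavior can be recovered from localized pieces of the data. Newton estimates based on multiplicative control of derivatives appear in [1, 5], and path following for M-matrix problems appears in [13, 18]. The converse uses lattice pinning [10] and the simulation of circuits by threshold dynamics [7, 14].

The new step is to alternate superposition with error correction. Superposition predicts a trajectory of twice the length, but loses a polynomial factor. A Newton continuation then removes this loss before it can compound.

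**Organization:** Section 2 fixes the setting. Section 3 proves the depth reduction, and Section 4 applies it to KPP reactions. Section 5 proves the converse. Section 6 treats the continuous equation, and Section 7 lists open questions.

## 2. Problem Formulation

All norms are maximum norms, and scalar functions act componentwise. The parameter $R\ge10$ is an integer, and $\ell=1+\log R$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Problem

After discretization on $d_{\mathcal X}$ nodes, the implicit Euler scheme for (1.1) is

$$
u^n=u^{n-1}+\Delta t\,\bigl(B^nu^n+f(u^n)+g^n\bigr),\qquad n=1,\dots,N. \tag{2.1}
$$

The main example is $B^n=\kappa\Delta_h+\operatorname{diag}(c^n)$, where $\Delta_h$ is the standard finite difference Laplacian with Dirichlet conditions. We approximate the multi-input operator

$$
\xi=\bigl(u^0,(B^n)_{n\le N},(g^n)_{n\le N}\bigr)\longmapsto(u^1,\dots,u^N).
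$$

### 2.2. Assumptions

**Assumption 2.1 (One-sided Lipschitz reaction).** The function $f:[0,\infty)\to\mathbb R$ is continuous, $f(0)=0$, and $f(u)-\lambda u$ is nonincreasing for some $\lambda\ge0$.

**Assumption 2.2 (Inputs).** We have $d_{\mathcal X},N,\Delta t,\lambda\le R$. The entries of $u^0$ and $g^n$ lie in $[0,R]$. The entries of $B^n$ lie in $[-R,R]$ and are nonnegative off the diagonal. Finally,

$$
\Delta t\Bigl(\lambda+\max_i\sum_jB^n_{ij}\Bigr)\le\frac12 . \tag{2.2}
$$

Such matrices include monotone discretizations of variable diffusion, upwind advection and nonlocal dispersal. In the main example, (2.2) follows from $\Delta t(\lambda+\max c^n)\le1/2$, which does not involve the mesh width.

**Assumption 2.3 (KPP condition).** The function $r(u)=f(u)/u$ is nonincreasing on $(0,\infty)$.

The reactions $u(1-u)$ and $u-u^3$ satisfy this condition. The Allen–Cahn reaction $u(1-u)(u-\frac12)$, with its two phases placed at $0$ and $1$, does not.

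**Lemma 2.4.** *Suppose Assumptions 2.1–2.2 hold. Let $\varphi$ be the inverse of $u\mapsto(1+R^2)u-\Delta tf(u)$, and let $Q^n=R^2I+\Delta tB^n\ge0$. Then (2.1) is equivalent to*

$$
u^n=\varphi\bigl(Q^nu^n+u^{n-1}+\Delta t\,g^n\bigr). \tag{2.3}
$$

*As a function of $u^n\ge0$, the right side is an order-preserving contraction with factor at most $1-1/(4R^2)$. Its unique fixed point is $2$-Lipschitz in $u^{n-1}+\Delta tg^n$ and lies below every nonnegative supersolution. Moreover $\varphi(y)\le y$, and under Assumption 2.3 the ratio $\varphi(y)/y$ is nonincreasing.*

*Proof.* Put $D=1+R^2-\lambda\Delta t\in[1,1+R^2]$. The function being inverted is $Du+\Delta t(\lambda u-f(u))$. Hence $\varphi$ is increasing and $1/D$-Lipschitz, with $\varphi(0)=0$. By (2.2), the row sums of $Q^n$ are at most $D-\frac12$. This gives the contraction factor $1-1/(2D)$ and the Lipschitz constant $2$. Iterates started at a supersolution decrease to the fixed point. Finally, $y/\varphi(y)=1+R^2-\Delta t\,r(\varphi(y))$. ∎

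### 2.3. Networks

A network is a feedforward ReLU network. Its depth is the number of layers, and its size is the number of neurons and nonzero weights. Biases count as weights. Values can be carried to later layers using $x=x_+-(-x)_+$.

We often apply the next lemma with $R$ replaced by a fixed power of $R$.

**Lemma 2.5.** *Let $q\le R$. Each of the following functions on $[-R,R]^q$ can be approximated within $1/R$ by a network of depth $C$ whose size and weights are at most $R^C$:*

*(a) any $R$-Lipschitz function bounded by $R$, provided $q\le2$;*

*(b) $\max_jx_j$;*

*(c) $\log\sum_je^{x_j}$.*

*Proof.* For (a), interpolate linearly on a uniform triangulation of mesh $R^{-3}$. Each nodal basis function is the positive part of a minimum of at most six affine functions.

For (b), let $s$ range over the multiples of $1/R$ in $[-R,R)$, and put

$$
M(x)=-R+\sum_s\min\Bigl\{\frac1R,\ \sum_j(x_j-s)_+\Bigr\}.
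$$

A summand equals $1/R$ if $s\le\max_jx_j-1/R$, and vanishes if $s\ge\max_jx_j$. Thus $|M(x)-\max_jx_j|\le1/R$.

For (c), write the function as $M+\log\sum_je^{x_j-M}$. Apply (a), with a power of $R$, to the exponential on $[-2R-1,1]$ and to the logarithm on $[\frac14,3R]$. ∎

## 3. Depth Reduction for a Low-Complexity Structure

We study recursions $x^k=\varphi^k(W^kx^{k-1})$ with $W^k\ge0$ and scalar activations $\varphi^k_i$. These are low-complexity structures in the sense of [4], with one-dimensional nonlinearities. We first treat positive weights and encode all quantities by their logarithms.

**Definition 3.1.** A function $\psi:\mathbb R\to\mathbb R$ is *admissible* if both $\psi$ and $\chi(s)=s-\psi(s)$ are nondecreasing. A *chain* of width $m$ and length $K$ is a recursion

$$
w^k_i=\log\sum_{j=1}^m\exp\bigl(\omega^k_{ij}+z^{k-1}_j\bigr),\qquad z^k_i=\psi^k_i(w^k_i),\qquad k=1,\dots,K, \tag{3.1}
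$$

with admissible activations $\psi^k_i$.

Admissibility says that $\varphi(y)=\exp\psi(\log y)$ is nondecreasing and $\varphi(y)/y$ is nonincreasing. It implies that $\psi$ and $\chi$ are $1$-Lipschitz. Each layer is therefore order-preserving and $1$-Lipschitz in each of $z^{k-1}$ and $\omega^k$.

We call a pair $(k,i)$ a *node* and often omit these indices. Norms of trajectories are maxima over all nodes. A trajectory may also be started by prescribing $w^1$ in place of $z^0$.

In this section we assume

$$
m,\ K,\ |\omega^k_{ij}|,\ |\psi^k_i(0)|\le R. \tag{3.2}
$$

Each layer then increases the maximum norm by at most $3R$. We write $R_k=R+3Rk\le4R^2$.

### 3.1. Stability and Superposition

The first lemma shows that a horizontal perturbation of the functions $\chi$ does not accumulate along the chain.

**Lemma 3.2.** *Let $(w,z)$ and $(\tilde w,\tilde z)$ be trajectories with the same weights and the same $w^1$, and with activations $\psi$ and $\tilde\psi$. Suppose that, for some $a,\eta\ge0$, at every node*

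$$
\tilde\chi(w-a)-\eta\le\chi(w)\le\tilde\chi(w+a)+\eta .
$$

*Then $\|\tilde w-w\|\le a+K\eta$ and $\|\tilde z-z\|\le a+K\eta$.*

*Proof.* The right inequality gives $\tilde\psi(w+a)\le z+a+\eta$. Suppose $\tilde w^k\le w^k+a+(k-1)\eta$, which holds for $k=1$. Since $\tilde\psi$ is nondecreasing and $1$-Lipschitz,

$$
\tilde z^k\le\tilde\psi(w^k+a)+(k-1)\eta\le z^k+a+k\eta .
$$

By (3.1), $\tilde w^{k+1}\le w^{k+1}+a+k\eta$, which closes the induction. The lower bound is symmetric. ∎

For $k>p$, let $Z^{p,k}_i(j,s)$ be the value of $z^k_i$ when the chain starts at layer $p$ from the *point source* $z^p_j=s$, with all other coordinates equal to $-\infty$. This means $w^{p+1}_i=\omega^{p+1}_{ij}+s$. The function $Z^{p,k}_i(j,\cdot)$ is $1$-Lipschitz, and it is bounded by $R_k$ on $[-R_p,R_p]$.

**Lemma 3.3.** *Every trajectory with $\|z^p\|\le R_p$ satisfies, for all $k>p$ and all $i$,*

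$$
\Bigl|\,z^k_i-\max_{j\le m}\ \max_{s\in\mathbb Z,\ |s|\le R_p}\bigl(Z^{p,k}_i(j,s)-|z^p_j-s|\bigr)\Bigr|\le\ell . \tag{3.3}
$$

*Proof.* Pass to exponential variables, with $\varphi(0)=0$. Since $\varphi(y)/y$ is nonincreasing, $\varphi(y+y')\le\varphi(y)+\varphi(y')$. Each layer $x\mapsto\varphi(Wx)$ is thus order-preserving and subadditive, and so is any composition $\Phi$ of layers. With $e_j$ the coordinate vectors,

$$
\max_j\Phi(x_je_j)\le\Phi(x)\le\sum_j\Phi(x_je_j).
$$

Taking logarithms gives $0\le z^k_i-\max_jZ^{p,k}_i(j,z^p_j)\le\log m$. By the Lipschitz property, the inner maximum in (3.3) lies between $Z^{p,k}_i(j,z^p_j)-1$ and $Z^{p,k}_i(j,z^p_j)$. ∎

### 3.2. Newton's Method

Given a guess $\hat w$, replace each activation by

$$
\hat\psi(s)=\psi(\hat w)+\log\bigl(\mu+(1-\mu)e^{s-\hat w}\bigr),\qquad\mu=\chi'(\hat w)\in[0,1]. \tag{3.4}
$$

In exponential variables this is the tangent line of $\varphi$, so the resulting chain is an affine recursion. The next lemma gives a basin of attraction that is independent of $m$, $K$ and the weights.

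**Lemma 3.4.** *Let $0<\delta\le1$. Suppose that every $\chi$ is continuously differentiable and satisfies*

$$
\chi'(s')\le e^{|s-s'|/\delta}\chi'(s)\qquad\text{for all }s,s'. \tag{3.5}
$$

*If $\|\hat w-w\|\le\delta/10$, then the chain with activations (3.4) and the same $w^1$ has a trajectory $w^+$ with $\|w^+-w\|\le\delta/40$.*

*Proof.* Fix a node, and put $t=s-\hat w$. We have $\hat\chi(\hat w)=\chi(\hat w)$ and

$$
\hat\chi'(s)=\frac{\mu}{\mu+(1-\mu)e^t}\in[0,1].
$$

Thus $\hat\psi$ is admissible, and both $\hat\chi'(s)$ and $\chi'(s)$ lie in $[\mu e^{-|t|/\delta},\mu e^{|t|/\delta}]$. Integrating from $\hat w$ to $w$ gives

$$
|\hat\chi(w)-\chi(w)|\le\frac{\mu\delta}{10}\,2\sinh\frac1{10}\le0.021\,\mu\delta .
$$

If $|s-w|\le\delta/40$, then $|t|\le\delta/8$. On each side of $w$, the function $\hat\chi$ therefore changes by at least $\mu e^{-1/8}\delta/40\ge0.022\,\mu\delta$ over a distance $\delta/40$. Hence

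$$
\hat\chi(w-\delta/40)\le\chi(w)\le\hat\chi(w+\delta/40),
$$

and Lemma 3.2 applies with $\eta=0$. ∎

The prediction (3.3) need not lie in this basin, and the activations need not satisfy (3.5). We address both problems by confining the chain to a tube around the prediction, smoothing, and slowly widening the tube.

**Proposition 3.5.** *Suppose (3.2) holds and $R^{-3}\le\delta\le1$. There is a network of depth $C\log^2R$, with size and weights at most $R^C$, that has the following property. Given $\omega$, a vector $w^1$ with $\|w^1\|\le4R^2$, and a guess $\bar z$ with $\|\bar z-z\|\le4\delta\ell$, it returns the trajectory $z$ within $\delta\ell$.*

*Proof.* **Step 1: the path.** For $\tau\ge0$, define at each node

$$
\psi_\tau(s)=\operatorname{med}\{\bar z-\tau,\ \psi(s),\ \bar z+\tau\},
$$

where med denotes the median. Then

$$
\chi_\tau(s)=\operatorname{med}\{s-\bar z-\tau,\ \chi(s),\ s-\bar z+\tau\}.
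$$

Both functions are nondecreasing, so $\psi_\tau$ is admissible. Comparing the three arguments of the median gives

$$
\chi_{\tau'}(s-a)\le\chi_\tau(s)\le\chi_{\tau'}(s+a),\qquad a=|\tau-\tau'|. \tag{3.6}
$$

Let $\psi^\delta_\tau$ and $\chi^\delta_\tau$ be the convolutions of these functions with $e^{-|s|/\delta}/(2\delta)$. The kernel is even, so they still add up to $s$. Convolution preserves admissibility and (3.6). Also $\chi^\delta_\tau$ satisfies (3.5), because the kernel satisfies the same ratio bound and $\chi_\tau'\ge0$.

Let $w_\tau$ be the trajectory with activations $\psi^\delta_\tau$, started from $w^1$. Lemma 3.2 gives

$$
\|w_\tau-w_{\tau'}\|\le|\tau-\tau'|. \tag{3.7}
$$

**Step 2: the endpoints.** At $\tau=0$ every activation is the constant $\bar z$. All layers of $w_0$ can therefore be computed at once from (3.1), in constant depth and within $\delta/20$.

For $\tau\ge4\delta\ell$, the true trajectory is also the trajectory of the unsmoothed activations $\psi_\tau$. Since $\chi_\tau$ is nondecreasing and $1$-Lipschitz,

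$$
\chi^\delta_\tau(s+\delta\log R)\ge\chi_\tau(s)-\frac\delta2\int_{\log R}^\infty(t-\log R)e^{-t}\,dt=\chi_\tau(s)-\frac{\delta}{2R}.
$$

Similarly, $\chi^\delta_\tau(s-\delta\log R)\le\chi_\tau(s)+\delta/(2R)$. Lemma 3.2 now yields

$$
\|w_\tau-w\|\le\delta\bigl(\log R+\tfrac12\bigr)\qquad(\tau\ge4\delta\ell). \tag{3.8}
$$

**Step 3: following the path.** Suppose $\|\hat w-w_\tau\|\le\delta/20$, and increase $\tau$ by $\delta/20$. By (3.7), the error becomes at most $\delta/10$. By Lemma 3.4, a Newton step for $\psi^\delta_\tau$, computed within $\delta/40$, restores the bound $\delta/20$.

After $\lceil80\ell\rceil$ steps, (3.8) applies. Evaluate $\psi(\hat w)$ within $\delta/4$. The final error is at most $\delta(\log R+\frac12+\frac1{20}+\frac14)\le\delta\ell$.

**Step 4: one Newton step in depth $C\log R$.** Put $\eta=\delta/(320R)$ and $\mu=(\chi^\delta_\tau)'(\hat w)$, and define

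$$
a=\psi^\delta_\tau(\hat w)+\log(\mu+\eta),\qquad b=\psi^\delta_\tau(\hat w)-\hat w+\log(1-\mu+\eta).
$$

The derivative of the kernel has $L^1$ norm $1/\delta$, so $\mu$ is $1/\delta$-Lipschitz in each of $\hat w$ and $\bar z$. Thus $a$ and $b$ are $R^C$-Lipschitz functions of these two variables, and all quantities involved are bounded by $R^C$. Lemma 2.5(a) computes $a$ and $b$ within $\eta$.

With the computed values, the activation $s\mapsto\log(e^a+e^{b+s})$ is admissible. It differs from (3.4) by at most $4\eta$ when $|s-\hat w|\le1/8$, and the exact Newton trajectory $w^+$ lies in this range. By Lemma 3.2, using these activations changes $w^+$ by at most $4K\eta\le\delta/80$.

In the variables $y^k=e^{w^k}$ and $W^k_{ij}=e^{\omega^k_{ij}}$, the new chain is

$$
y^{k+1}=W^{k+1}\bigl(e^{a^k}+\operatorname{diag}(e^{b^k})\,y^k\bigr).
$$

These are affine maps with positive coefficients. Represent each map by the logarithms of its coefficients. Each coefficient of a composition of two maps is then a function of the form in Lemma 2.5(c), applied to at most $m+1$ sums of one or two stored numbers.

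Compute every initial composition along a balanced binary tree, and apply it to $y^1$ in the same way. There are $O(\log R)$ levels. Each level at most doubles the inherited error and adds its own, and all stored numbers are bounded by $R^C$. Blocks of accuracy $R^{-C}$ therefore give total error at most $\delta/80$. This realizes the Newton step within $\delta/40$, in depth $C\log R$ and size $R^C$. ∎

### 3.3. Doubling the Length

**Theorem 3.6.** *Fix admissible activations with $m,K,|\psi^k_i(0)|\le R$. There is a network of depth $C\log^3R$, with size and weights at most $R^C$, that maps every $(\omega,z^0)$ with entries in $[-R,R]$ to $(z^1,\dots,z^K)$ within $1/R$.*

*Proof.* Bisect the integer interval $(0,K]$ recursively. For each interval $(p,q]$ in the resulting tree, we compute a *table* containing all values

$$
Z^{p,k}_i(j,s),\qquad p<k\le q,\quad i,j\le m,\quad s\in\mathbb Z,\ |s|\le R_p,
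$$

with error at most $\ell$. For an interval of length one, these values are $\psi^{p+1}_i(\omega^{p+1}_{ij}+s)$, and Lemma 2.5(a) suffices.

Suppose the tables of the two children $(p,p']$ and $(p',q]$ are known. Fix a point source $(j,s)$ at layer $p$. The first table gives its trajectory on $(p,p']$ within $\ell$, including the state $z^{p'}$. The exact state satisfies $\|z^{p'}\|\le R_{p'}$.

On $(p',q]$, evaluate the maximum in (3.3), with $p'$ in place of $p$, using this approximate state and the second table. There are four sources of error: Lemma 3.3, the approximate state, the second table, and the approximate maximum of Lemma 2.5(b). Each contributes at most $\ell$.

We thus obtain, in constant depth, a guess with error at most $4\ell$ on all of $(p,q]$. Proposition 3.5 with $\delta=1$, applied to this part of the chain, reduces the error to $\ell$. Doing this for all sources in parallel produces the table of $(p,q]$ with the same accuracy as the tables of its children.

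The tree has $O(\log R)$ levels, each of depth $C\log^2R$. There are at most $R^C$ intervals and sources. Hence the table of $(0,K]$ is computed in depth $C\log^3R$ and size $R^C$.

Finally, compute $w^1$ from $z^0$ within $1/(2R)$. This changes the trajectory by at most $1/(2R)$. The last table and (3.3) give a guess for the changed trajectory within $4\ell$. Apply Proposition 3.5 with $\delta=1,\frac14,\frac1{16},\dots$, stopping when $\delta\ell\le1/(2R)$. This takes $O(\log R)$ applications, and the last $\delta$ is at least $1/(8R\ell)\ge R^{-3}$. ∎

A logarithmic encoder allows vanishing weights and data.

**Corollary 3.7.** *Let $m,K\le R$ and $\zeta\in[e^{-R},1]$. Let the functions $\varphi^k_i:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi^k_i(y)\le y$ and $\varphi^k_i(y)/y$ nonincreasing. Put $x^k=\varphi^k(W^kx^{k-1})$.*

*There is a network of depth $C\log^3R$, size $R^C$ and weights at most $\exp(R^C)$ that maps every $(W,x^0)$ with entries in $[0,R]$ to all the numbers $\log(x^k_i+\zeta)$ within $1/R$.*

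*Proof.* Each $\varphi$ is $1$-Lipschitz, because $\varphi(y')-\varphi(y)\le(y'-y)\varphi(y)/y$ for $y'>y>0$. Add $\eta\in(0,1)$ to all entries of $W^k$ and $x^0$, and replace $\varphi(y)$ by $\varphi(y)+\eta y$.

By induction, both recursions are bounded by $e^{CR\log R}$ and differ by at most $\eta e^{CR\log R}$. Take $\eta=\exp(-R^{C_0})$ with a sufficiently large absolute constant $C_0$. Then $\log(x^k_i+\zeta)$ changes by at most $1/(4R)$.

The logarithm of the new recursion is a chain, and it satisfies the hypotheses of Theorem 3.6 with a power of $R$ in place of $R$. To supply its inputs, interpolate $\log(x+\eta)$ on $[0,R]$ at knots where $x+\eta$ forms a geometric progression of ratio $1+R^{-3}$. This needs one hidden layer, $R^C$ neurons and weights at most $1/\eta$. The interpolation error is at most $R^{-3}$, so the trajectory changes by at most $(K+1)R^{-3}$.

Apply Theorem 3.6, and then approximate the $1$-Lipschitz function $z\mapsto\log(e^z+\zeta)$ by Lemma 2.5(a). ∎

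## 4. Reaction–Diffusion Equations of KPP Type

### 4.1. Implicit Euler Method

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold. There is a network, depending only on $f,\Delta t,d_{\mathcal X},N$ and $R$, with*

$$
\text{depth}\le C\log^3R,\qquad\text{size}\le R^C,\qquad\text{weights}\le\exp(R^C).
$$

*For every input $\xi$ satisfying Assumption 2.2, it returns both $\log(u^n_i+e^{-R})$ and $\min\{u^n_i,R\}$ within $1/R$, for all $n\le N$ and $i\le d_{\mathcal X}$.*

*Proof.* Lemma 2.4 gives $\|u^n\|\le2(\|u^{n-1}\|+R^2)$, so $\|u^n\|\le2^{N+2}R^2$.

Replace each implicit solve by $J$ iterations of (2.3), started from zero. By monotonicity, the resulting values $\tilde u^n$ satisfy $0\le\tilde u^n\le u^n$. By Lemma 2.4,

$$
\|u^n-\tilde u^n\|\le2\|u^{n-1}-\tilde u^{n-1}\|+e^{-J/(4R^2)}\,2^{N+2}R^2 .
$$

With $J=CR^3$, the total error is at most $e^{-R}R^{-3}$.

These iterations form a recursion of the type in Corollary 3.7, of width $2d_{\mathcal X}+1$ and length $NJ$. The state $(v,v',1)$ starts at $(u^0,0,1)$. The first iteration of step $n$ is

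$$
(v,v',1)\mapsto\bigl(\varphi(v+\Delta tg^n),\ v,\ 1\bigr),
$$

and each later iteration is

$$
(v,v',1)\mapsto\bigl(\varphi(Q^nv+v'+\Delta tg^n),\ v',\ 1\bigr).
$$

The activations are $\varphi$ and the identity. The weights are affine functions of $\xi$ with values in $[0,2R^2]$.

Apply Corollary 3.7 with a power of $R$ and with $\zeta=e^{-R}$. This gives $\log(u^n_i+\zeta)$ within $2R^{-3}$. The second output follows from Lemma 2.5(a), applied to the $(R+1)$-Lipschitz function $z\mapsto\min\{e^z-\zeta,R\}$. ∎

The constant $C$ is independent of $f$ and of the spatial dimension. Exponentially large weights occur only in the logarithmic encoder. They reflect the instability of the equation: for Fisher's reaction, zero data and exponentially small data can produce outputs that differ by order one.

### 4.2. Generalization Error

The reaction enters the construction only through one scalar activation, and Lemma 3.2 shows that a coarse approximation of this activation suffices. This leads to a small hypothesis class.

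Let $\xi_1,\dots,\xi_{n_s}$ be independent inputs with law $\gamma$, observed together with their final states $u^N(\xi_j)$. For a finite class $\mathcal F$ of networks, let $\Gamma_{\rm NN}$ minimize $\sum_j\|\Gamma(\xi_j)-u^N(\xi_j)\|^2$ over $\mathcal F$. Define

$$
\mathcal E_{\rm gen}=\mathbb E\,\|\Gamma_{\rm NN}(\xi)-u^N(\xi)\|^2,
$$

where the expectation is over the sample and an independent $\xi\sim\gamma$.

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold and $n_s\le R$. Suppose also that $r$ is bounded by $R$ and $R$-Lipschitz on $(0,1]$, and that $\gamma$-almost every trajectory takes values in $[0,1]$. There is a finite class $\mathcal F$, independent of $f$ and $\gamma$, of networks of depth $C\log^3R$ and size $R^C$ such that*

$$
\mathcal E_{\rm gen}\le C\,(\log R)^{4/3}\,n_s^{-2/3}.
$$

*Proof.* Redefine $r(u)=r(1)$ for $u>1$. This preserves the assumptions and, by uniqueness, the trajectories. The function $\chi$ associated with $\varphi$ is

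$$
\chi(s)=\log\bigl(1+R^2-\Delta t\,r(\varphi(e^s))\bigr)\in[0,\log(1+2R^2)].
$$

It is constant for $e^s\ge1+2R^2$, and it lies within $R^2e^s$ of its limit at $-\infty$.

Let $K=NJ$ be the length of the recursion in Theorem 4.1. Fix $\sigma\in[1/R,1]$ and put $\eta=\sigma/K$. At the knots $\sigma\mathbb Z\cap[-C\log R,C\log R]$, round $\chi$ down to a multiple of $\eta$. Interpolate linearly and extend by constants.

The resulting function $\tilde\chi$ is nonnegative and nondecreasing. It is $1$-Lipschitz because $\sigma/\eta$ is an integer. For $C$ large enough,

$$
\tilde\chi(s-\sigma)-\eta\le\chi(s)\le\tilde\chi(s+\sigma)+\eta\qquad\text{for all }s.
$$

By Lemma 3.2, replacing $\chi$ by $\tilde\chi$ changes the recursion by a factor between $e^{-2\sigma}$ and $e^{2\sigma}$. By continuity, this also holds when some weights or data vanish.

Consider all nondecreasing $1$-Lipschitz functions of this piecewise linear form, with nodal values in $\eta\mathbb Z\cap[0,\log(1+2R^2)]$. For each of them, build the network as in Theorem 4.1 and clip its approximation of $u^N$ to $[0,1]$. This defines $\mathcal F$. We have $\log|\mathcal F|\le C\sigma^{-1}\log^2R$, and some member has error at most $C\sigma$ almost surely.

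Let $\mathcal L$ and $\hat{\mathcal L}$ be the expected and empirical losses. For a random variable $X\in[0,1]$, one has $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\mathbb E\exp\bigl(n_s(\mathcal L/2-\hat{\mathcal L})\bigr)\le1$ for each member of $\mathcal F$. Summing over $\mathcal F$ and using Jensen's inequality gives

$$
\mathcal E_{\rm gen}\le2\min_{\mathcal F}\mathcal L+\frac{2\log|\mathcal F|}{n_s}\le C\Bigl(\sigma^2+\frac{\log^2R}{\sigma n_s}\Bigr).
$$

Choose $\sigma=\min\{1,(\log^2R/n_s)^{1/3}\}$. ∎

The exponent $2/3$ also appears in the single-input, one-step bound of [4], with a factor $d_{\mathcal X}^3$. For the structured class used here, the bound covers $N$ steps and is polylogarithmic in both $d_{\mathcal X}$ and $N$.

## 5. Reactions Outside the KPP Class

In this section $f$ satisfies Assumption 2.1 and $r(u)\to-\infty$ as $u\to\infty$. Until Theorem 5.3, we also suppose that Assumption 2.3 fails.

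We use a cubic grid in dimension $d\ge2$ with Dirichlet conditions. We take $B^n=\kappa\Delta_h+\operatorname{diag}(c^n)$ and write $\nu=\kappa/h^2$. The aim is to make each grid site store one bit.

### 5.1. A Bistable Site

Choose $0<a<b$ with $r(a)<r(b)$. Then choose $c_0\in(-r(b),-r(a))$ such that

$$
G(u)=-c_0u-f(u)
$$

is constant on no interval. This excludes only countably many values of $c_0$. We have $G(0)=0$, $G(a)>0>G(b)$, and $G(u)\to\infty$. Define

$$
s_*=\max_{[0,b]}G>0,\qquad\alpha=\min\{u:G(u)=s_*\},\qquad\beta=\inf\{u:G(u)>s_*\}.
$$

Then $0<\alpha<b<\beta$, and $G\le s_*$ on $[0,\beta]$.

Put $\varepsilon=\min\{\alpha,\beta-\alpha\}/(8d)$ and $\alpha_-=\alpha-\varepsilon$. Choose $\beta_-\in(\beta-\varepsilon,\beta)$ and $\beta_+\in(\beta,\beta+\varepsilon)$ with $G(\beta_-)<s_*<G(\beta_+)$. Fix $\nu>0$ so small that

$$
\max\Bigl\{\max_{[0,\alpha_-]}G,\ G(\beta_-)\Bigr\}<s_*-5d\nu\beta_+,\qquad s_*+5d\nu\beta_+<G(\beta_+). \tag{5.1}
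$$

Unless stated otherwise, we take $c^n=c_0+2d\nu$. Fix $\Delta t\le1$ with $\Delta t(\lambda+c_0+2d\nu)\le\frac12$.

To give a site $x$ a *threshold* $\theta(x)\in\{1,2,2d+1\}$, set

$$
g(x)=s_*-\nu\Bigl(\alpha\deg(x)+\bigl(\theta(x)-\tfrac12\bigr)(\beta-\alpha)\Bigr). \tag{5.2}
$$

Here $\deg(x)$ counts the neighbors of $x$ inside the grid. By (5.1), $g(x)>0$. The scheme becomes

$$
u^n(x)+\Delta t\,G(u^n(x))=u^{n-1}(x)+\Delta t\,s^n(x),\qquad s^n(x)=g(x)+\nu\sum_{y\sim x}u^n(y), \tag{5.3}
$$

and its left side is strictly increasing in $u^n(x)$.

For a set $S$ of sites, let $U_S$ equal $\beta_+$ on $S$ and $\alpha$ elsewhere. Let $L_S$ equal $\beta_-$ on $S$ and $\alpha_-$ elsewhere. We say that $u$ *represents* $S$ if $L_S\le u\le U_S$.

**Lemma 5.1.** *There is an integer $n_0$, depending only on $f$ and $d$, such that the following hold.*

*(i) If every $x\notin S$ has fewer than $\theta(x)$ neighbors in $S$, then the inequality $u\le U_S$ persists.*

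*(ii) At a site governed by (5.3), each of the inequalities $u(x)\ge\alpha_-$ and $u(x)\ge\beta_-$ persists. The first is reached within $n_0$ steps from any nonnegative state.*

*(iii) If $u\ge L_S$ and $x$ has at least $\theta(x)$ neighbors in $S$, then $u(x)\ge\beta_-$ after $n_0$ steps.*

*(iv) Suppose $u$ represents $S$ and all thresholds equal $2d+1$. Lower $c(x)$ by $\beta_+/(\alpha\Delta t)$ for one step. After $n_0$ further steps, $u$ represents $S\setminus\{x\}$.*

*Proof.* We always have $s^n(x)\ge s_*-5d\nu\beta_+$. If the neighbors of $x$ are at most $\beta_+$, we also have $s^n(x)\le s_*+5d\nu\beta_+$.

(i) Evaluate $s$ at the state $U_S$. If $x\notin S$ has $k<\theta(x)$ neighbors in $S$, then

$$
s(x)\le s_*+\nu\bigl((k-\theta(x)+\tfrac12)(\beta-\alpha)+2d\varepsilon\bigr)<s_*=G(\alpha).
$$

If $x\in S$, then $s(x)<G(\beta_+)$ by (5.1). Thus $U_S$ is a stationary supersolution, and Lemma 2.4 applies.

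(ii) By (5.1), $s^n(x)$ exceeds both $G(\alpha_-)$ and $G(\beta_-)$. Persistence follows from the monotonicity of the left side of (5.3). While $u^n(x)<\alpha_-$, the increment $\Delta t\,(s^n(x)-G(u^n(x)))$ is bounded below by a positive constant.

(iii) The bound $u\ge L_S$ persists by (ii). Therefore

$$
s^n(x)\ge s_*+\nu\bigl(\tfrac12(\beta-\alpha)-2d\varepsilon\bigr)\ge s_*+\tfrac14\nu(\beta-\alpha).
$$

While $u^n(x)<\beta_-$ we have $G(u^n(x))\le s_*$, so the increment is at least $\Delta t\,\nu(\beta-\alpha)/4$.

(iv) The function $U_{S\setminus\{x\}}$ is a supersolution of the modified step. At sites other than $x$ this follows as in (i). At $x$, the extra term on the left of (5.3) equals $\beta_+\ge u^{n-1}(x)$. Now apply (i) and (ii). ∎

### 5.2. Simulation of Circuits

**Proposition 5.2.** *For every monotone Boolean circuit there are a cubic grid, coefficients $c^n,g^n$, input sites, an output site $x_*$ and a time $N$ with the following property. Let $u^0$ equal $\beta$ at the sites of the true input bits and $\alpha$ elsewhere. Then*

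$$
u^N(x_*)\le\alpha\ \text{ if the output is false},\qquad u^N(x_*)\in[\beta_-,\beta_+]\ \text{ if it is true}.
$$

*The numbers $d_{\mathcal X}$ and $N$ are polynomial in the size of the circuit, and the coefficients are bounded in terms of $f$ and $d$. This can be achieved*

*(a) for $d\ge2$, with $c$ and $g$ depending on space and time;*

*(b) for $d\ge3$, with $c$ constant and $g$ independent of time.*

*Proof.* We may assume that each gate has at most two inputs.

(a) Keep all thresholds at $2d+1$ by default. Lemma 5.1 provides two instructions, each taking at most $n_0+1$ steps.

- Setting $\theta(x)\in\{1,2\}$ at a single site adds $x$ to the represented set if it has at least $\theta(x)$ neighbors in that set. Otherwise the set is unchanged.
- The operation in (iv) erases $x$.

A bit can be copied to an adjacent empty site by using threshold $1$, provided the other neighbors of that site are empty. Repeating this and erasing the intermediate copies transports the bit along a path.

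Work in one coordinate plane, and store the value of node $j$ of the circuit at $(4j,1)$. To evaluate a gate, transport copies of its inputs along row $3$ to the sites $(1,5)$ and $(3,5)$. At $(2,5)$, use threshold $1$ for OR or threshold $2$ for AND. Erase the two copies, and move the result along row $3$ to its storage site.

Process the gates in topological order. The instruction sequence has polynomial length and does not depend on the input bits.

(b) Insert one-input OR nodes so that every node has total degree at most three. Draw the circuit in a three-dimensional cube of polynomial side length, with edges as lattice paths and no unintended adjacencies. Give threshold $1$ to OR nodes and path sites, and threshold $2$ to AND nodes. Give threshold $2d+1$ to input nodes and unused sites.

We make each path one-directional as follows. Arrange that it has a corner $x_1,x_2,x_3$, listed in the direction of the edge and away from all other features. Add the fourth vertex of this unit square with threshold $1$, and raise the threshold of $x_3$ to $2$. A signal traveling forward activates two neighbors of $x_3$ and passes. A signal traveling backward activates only one.

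By Lemma 5.1(iii) and induction along the circuit, every true node reaches $\beta_-$ within $n_0d_{\mathcal X}$ steps.

For the upper bound, let $S$ consist of the true nodes, all sites on edges leaving true nodes, and the sites beyond $x_3$ on edges entering true nodes. A false node has neighbors in $S$ only on its true incoming edges. On an edge leaving a false node, $x_3$ has at most one neighbor in $S$, and the other sites outside $S$ have none. Thus Lemma 5.1(i) applies, and every false node stays at or below $\alpha$. ∎

Recall that $\mathsf{NC}/\mathrm{poly}$ consists of the languages decided by nonuniform Boolean circuits of polynomial size and polylogarithmic depth. It is a standard conjecture that this class does not contain $\mathsf P$; see [9] for background.

**Theorem 5.3.** *Let $f$ satisfy Assumption 2.1, with $f(u)/u\to-\infty$. Assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. Then the following are equivalent.*

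*(i) The function $f(u)/u$ is nonincreasing.*

*(ii) There is a constant $A$ such that, for every $R\ge\max\{10,\lambda\}$ and all $d_{\mathcal X},N,\Delta t\le R$, some network of size $R^A$, depth $A\log^AR$ and weights at most $\exp(R^A)$ returns $\min\{u^N,R\}$ within $1/R$ on all inputs satisfying Assumption 2.2.*

*If (i) fails, then (ii) already fails on either family of inputs in Proposition 5.2.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), without any complexity assumption.

Suppose that (i) fails and that (ii) holds on one of the two families. Every language in $\mathsf P$ has circuits of polynomial size that are monotone in the input bits and their negations [9]. Apply Proposition 5.2 to these circuits. Choose $R$ polynomial in the input length and large enough that Assumption 2.2 holds, $R\ge\beta_+$, and $1/R<(\beta_--\alpha)/4$. The network in (ii) then separates true from false outputs by a fixed gap.

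On these inputs, the network output is $\exp(R^{O(1)})$-Lipschitz in the weights and the inputs. Rounding all of them to $R^{O(1)}$ bits therefore preserves a fixed gap. Exact evaluation of the rounded network involves numbers with $R^{O(1)}$ bits.

Multiplication, iterated addition and comparison of such numbers have Boolean circuits of size $R^{O(1)}$ and depth $O(\log R)$. Simulating the network layer by layer places the language in $\mathsf{NC}/\mathrm{poly}$, a contradiction. ∎

The theorem classifies $f$ with the linear part and the forcing free to vary. It does not assert hardness for every fixed choice of these coefficients.

## 6. Global Error Accumulation

We now compare a network with the exact solution of the PDE. An error estimate with a factor $e^{\lambda T}$ would require an exponentially fine mesh. In logarithmic variables, local errors only add.

Consider (1.1) on the unit torus $\mathbb T^d$, with $g=0$ and $c=c(x)$. Constants $C_d$, and the constants implied by $O(\cdot)$ in this section, depend only on $d$.

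**Theorem 6.1.** *Let $T\le R$ and $1/R\le\kappa\le1$. Suppose that $\varrho(s)=r(e^s)$ is nonincreasing, bounded by $R$ and $R$-Lipschitz. There is a network of depth $C_d\log^3R$, with size and weights at most $R^{C_d}$, that has the following property.*

*Whenever $c$ and $\log u^0$ are bounded by $R$ and $R$-Lipschitz, the network maps their values on a fixed grid to the values of a piecewise constant function $\tilde v$ with*

$$
\sup_{[0,T]\times\mathbb T^d}|\tilde v-\log u|\le C_dR^{-2}.
$$

This includes Fisher's reaction $\lambda u(1-u)$ with $\lambda\le R$, $c=0$ and $u^0\le1$, since $f$ may then be set to zero for $u>1$. The data may be as small as $e^{-R}$.

*Proof.* Put $v=\log u$. Since $r$ is nonincreasing, $e^{R|y|(1+t)}u(t,x+y)$ is a supersolution for every shift $y$, and it dominates $u$ initially. Hence $v(t,\cdot)$ is $2R^2$-Lipschitz.

Let $\Delta t=R^{-12}$ and $h=R^{-17}$. Put $V=c+\varrho(v)$, so that $|V|\le2R$. If $X$ is Brownian motion with generator $\kappa\Delta$ started at $x$, the Feynman–Kac formula reads

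$$
u(t+\tau,x)=\mathbb E\Bigl[u(t,X_\tau)\exp\int_0^\tau V(t+\tau-s,X_s)\,ds\Bigr]. \tag{6.1}
$$

The variable $Y=\sup_{s\le\Delta t}|X_s-x|/\sqrt{\Delta t}$ has Gaussian tails, uniformly in the parameters. For $\tau\le\Delta t$,

$$
|v(t,X_\tau)-v(t,x)|\le2R^2\sqrt{\Delta t}\,Y\le Y. \tag{6.2}
$$

Thus (6.1) gives $|v(t+\tau,x)-v(t,x)|=O(R^2\sqrt{\Delta t})$.

For $\tau=\Delta t$, the integral in (6.1) therefore equals

$$
\Delta t\,V(t+\Delta t,x)+O\bigl(R^3\Delta t^{3/2}(1+Y)\bigr).
$$

Using (6.2) and the Gaussian tails again, we obtain

$$
v(t+\Delta t,x)=\Delta t\,V(t+\Delta t,x)+\log\mathbb E\,u(t,X_{\Delta t})+O(R^3\Delta t^{3/2}).
$$

Partition the torus into cubes of side $h$ with centers $x_j$. Let $H_{ij}$ be the probability that $X_{\Delta t}$, started at $x_i$, lies in cube $j$. Replacing $u(t,\cdot)$ by its values at the centers changes the logarithm by $O(R^2h)$.

Let $\psi$ be the inverse of $s\mapsto s-\Delta t\,\varrho(s)$. It is admissible, and $|\psi(0)|\le R\Delta t$. We have shown that

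$$
v(t+\Delta t,x_i)=\psi\Bigl(\log\sum_je^{\Delta t\,c(x_i)}H_{ij}\,e^{v(t,x_j)}\Bigr)+O(R^3\Delta t^{3/2}+R^2h).
$$

Without the error term, this is a chain. Its layers are $1$-Lipschitz, so the error after at most $R/\Delta t$ steps is

$$
O\bigl(R^4\sqrt{\Delta t}+R^3h/\Delta t\bigr)=O(R^{-2}).
$$

The Gaussian formula for the heat kernel gives $h^d\exp(-d/(\kappa\Delta t))\le H_{ij}\le1$. The width, length and logarithmic weights of the chain are therefore bounded by $R^{C_d}$, and Theorem 3.6 applies with this parameter. By the regularity of $v$ established above, piecewise constant decoding adds an error $O(R^{-4})$. ∎

## 7. Future Work and Conclusion

For nonnegative data, the KPP condition allows the whole implicit Euler trajectory to be approximated in polylogarithmic depth and polynomial size. Under the hypotheses of Theorem 5.3, it is also necessary. A low-complexity structure for one step therefore does not by itself yield a shallow network for many steps, and exponential sensitivity to the data does not rule one out.

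Several questions remain. The size exponent is large, because the construction tabulates all point sources, multiplies dense matrices and approximates scalar functions by tables. It would be useful to know how close to $Nd_{\mathcal X}$ the size can be on a regular grid.

The converse leaves dimension one open. It also uses a small fixed value of $\kappa/h^2$, so it concerns the discrete scheme and does not establish hardness for the continuous equation. Finally, Theorem 4.2 assumes exact empirical risk minimization, and we have not shown that a minimizer can be found efficiently.
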